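# A Short Proof of ResNet's Optimal Approximation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks of constant width and depth $\mathcal O(L+d)$ approximate every continuous function $f$ on $[0,1]^d$ with $L^p$ error at most $7\sqrt d\,\omega_f(L^{-2/d})$, where $\omega_f$ is the modulus of continuity. This is the main theorem of Liu, Liang and Chen (2024). In this paper, we give a short, self-contained proof. We replace $f$ by a walk with steps $\pm\eta$ along an explicit path, and evaluate the walk by three loops of one instruction: if an affine inequality holds, add a fixed vector. Each instruction is a limit of two-neuron residual blocks, so dominated convergence finishes the argument. The proof also improves the theorem. The width drops from $4$ to $2$, the depth from $24L+9d+4$ to $4L+d$, and the hypothesis $d\ge5$ becomes $d\ge2$. For $d\ge3$, one neuron per block suffices.

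## 1. Introduction

A ResNet (He et al., 2016) transforms a state vector by adding to it, block after block, the output of a small network. One neuron per block is enough for universal approximation (Lin & Jegelka, 2018). Liu et al. (2024) proved that four neurons per block attain the rate $\omega_f(L^{-2/d})$, which is optimal on Lipschitz functions (Yarotsky, 2018; Siegel, 2023).

The reason for this rate is simple: a network of depth $\mathcal O(L)$ can store $L$ words of $L$ bits, select one word, and read it. The proofs are considerably longer. The one in (Liu et al., 2024) passes through nine auxiliary statements and an interpolation result of Hanin & Sellke (2017). This raises a question: *how much of that construction does the theorem need?*

Our **contributions** are the following.

▷ In Sec. 3, we state a stronger form of the theorem (Theorem 1). Its proof, in Appendix A, rests on three short, independent propositions and uses no earlier result about neural networks.

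▷ We deduce the parameter count $\mathcal O_d(\omega_f^{-1}(\varepsilon)^{-d/2})$ for every modulus of continuity (Corollary 2), and the same rate with one neuron per block (Corollary 3).

*Table 1.* ResNets with state dimension $d+1$ and $L^p$ error at most $C\,\omega_f(L^{-2/d})$.

| Result | Dimension | Width | Depth | $C$ |
|---|---|---|---|---|
| (Liu et al., 2024), Theorem 7 | $d\ge5$ | 4 | $24L+9d+4$ | $7\sqrt d$ |
| Theorem 1 | $d\ge2$ | 2 | $4L+d$ | $3\sqrt d+5$ |
| Corollary 3 | $d\ge3$ | 1 | $11L+d$ | $3\sqrt d+5$ |

### 1.1. Related Work

**Bit Extraction.** Storing $L^2$ bits in $L$ weights goes back to the VC-dimension bounds of Koiran & Sontag (1995) and Bartlett et al. (1998). Koiran and Sontag also design with linear and threshold gates first and pass to continuous activations afterwards. We use both ideas. Kong et al. (2025) obtain optimal approximation rates, up to logarithms, for threshold networks with linear neurons. They also note the standard approximation of a threshold by two ReLUs.

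**Optimal Rates.** For feedforward networks, the exponent $2/d$ is due to Yarotsky (2018), who adds an encoded fine-scale correction to a coarse interpolant. Shen et al. (2020; 2022) instead number the cells of a grid and fit a slowly varying sequence. Liu et al. (2024) follow this plan, and so do we.

Recent treatments still build several specialized ReLU modules. Nagler (2026) simplifies the standard components, including interpolation, digit extraction and median smoothing, and joins the grid rows by interpolation bridges. The point-fitting lemma of Zhang (2026, Lemma 4.7) uses three spline loaders and two prefix decoders. The looped networks of (arXiv:2612.29078, Appendix B.1.1) combine a snake ordering and ternary increments with a selector and a digit extractor, keeping the state bounded in transition regions. These works have other goals, such as uniform error, higher smoothness or shared weights, and their results are stated for other architectures.

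**ResNet Architecture.** The construction of Lin & Jegelka (2018) has state dimension $d$ and uses $\mathcal O_d(\varepsilon^{-d})$ parameters for Lipschitz functions; see Table 1 of (Liu et al., 2024). Zhou et al. (2026) determine the least state dimension for $L^p$ universality with one neuron per block. Corollary 3 shows that such blocks reach $\mathcal O_d(\varepsilon^{-d/2})$ in state dimension $d+1$.

## 2. Mathematical Modeling of ResNet and Proof Ideas

### 2.1. ResNets and Programs

Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise. A residual block of width $N$ on $\mathbb R^Q$ is a map
$$z\mapsto z+V\sigma(Wz+b),\qquad W\in\mathbb R^{N\times Q},\quad b\in\mathbb R^N,\quad V\in\mathbb R^{Q\times N}.$$
A function in $\mathcal{RN}(Q,N,D)$ consists of an affine map $\mathbb R^d\to\mathbb R^Q$, then $D$ such blocks, then an affine map $\mathbb R^Q\to\mathbb R$. Its *tunable weights* are its nonzero parameters. Padding with zeros shows that the class grows with $N$ and $D$.

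A *program* with $Q$ *registers* $z_1,\dots,z_Q$ has the same affine input and output maps. Between them it runs a fixed list of instructions of two kinds:

- a **test**, "if $a(z)\ge0$, add $v$ to $z$", where $a$ is affine and $v\in\mathbb R^Q$ is fixed;
- a **reset**, "$z_i\leftarrow0$".

An unconditional addition is a test with $a=0$. A loop is only shorthand for a list of instructions.

### 2.2. Problem Statement

For $f\in C([0,1]^d)$, let $\omega_f(t)=\sup\{|f(x)-f(x')|:\|x-x'\|_2\le t\}$. Cutting a segment into equal parts gives
$$\omega_f(ct)\le\lceil c\rceil\,\omega_f(t)\qquad(c,t>0).\tag{1}$$

Theorem 7 of (Liu et al., 2024) asserts the following. For $d\ge5$, $L\in\mathbb N^+$, $p\in[1,\infty)$ and $f\in C([0,1]^d)$, some $R\in\mathcal{RN}(d+1,4,24L+9d+4)$ satisfies
$$\|f-R\|_{L^p([0,1]^d)}\le7\sqrt d\,\omega_f(L^{-2/d}).$$
Moreover, error $\varepsilon$ is attained with $\mathcal O_d(\omega_f^{-1}(\varepsilon)^{-d/2})$ tunable weights, where $\omega_f^{-1}(\varepsilon)=\sup\{t:\omega_f(t)\le\varepsilon\}$. We prove both assertions.

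### 2.3. Proof Ideas and Novelty

**One Path.** Triangle waves with geometrically growing periods trace a path that takes short steps and passes close to every point $x$. The time at which it does so is an integer whose digits are the rounded coordinates of $x$. Along the path, $f$ can be followed by a walk with steps $\pm\eta$. Curves of this type are classical (Mora & Cherruault, 1997), and the walk is the device of Kolmogorov & Tikhomirov (1959). Together they remove both the dummy values of a padded ordering and the reflections needed to compute a snake index.

**One Instruction.** Rounding, division with remainder, table lookup and bit extraction are all lists of tests. Summing only the first $\ell$ bits of a word needs no product of a bit with a gate. We make the word negative after $\ell$ rounds, and every later comparison fails.

**One Limit.** A test adds a *fixed* vector, so its ReLU version moves the state by a bounded amount, however steep the ramp. The network therefore needs no clipping, and the proof tracks no exceptional region.

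What we claim as new is this combination, which reduces the whole network to the few lines (4)–(6) below. Table 2 shows what it replaces.

*Table 2.* High-level steps of the two proofs. Numbers in the middle column refer to (Liu et al., 2024).

| Step | Earlier proof | This proof |
|---|---|---|
| Locate the cell | Two-level staircases from max-min strings (Lemmas 21, 22; Prop. 25) | Count grid lines, loop (4) |
| Order the cells | Padded index and auxiliary interpolant (Thm. 24) | One explicit path |
| Split the index and load the data | Another staircase and two interpolation networks (Prop. 26; Lemmas 23, 28, 29) | Telescoping loop (5) |
| Sum the increments | Ternary extraction, gate and product (Lemma 27) | Compare and subtract, loop (6) |
| Handle discontinuities | Trifling region and clipping | Dominated convergence |

## 3. Upper Bounds on ResNet's Approximation Error

The proof of the following theorem is in Appendix A.

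**Theorem 1.** *Let $d\ge2$, $L\in\mathbb N^+$, $p\in[1,\infty)$ and $f\in C([0,1]^d)$. There is a ResNet $R\in\mathcal{RN}(d+1,2,4L+d)$ with at most $40L+11d+2$ tunable weights such that*
$$\|f-R\|_{L^p([0,1]^d)}\le(3\sqrt d+5)\,\omega_f(L^{-2/d}).$$

Since $3\sqrt d+5\le7\sqrt d$ for $d\ge2$, this contains the first assertion of Sec. 2.2. The second is Corollary 2. Both corollaries are proved in Appendix B.

**Corollary 2.** *Let $d,p,f$ be as in Theorem 1 and let $0<\varepsilon<\omega_f(\sqrt d)$. Some ResNet of width $2$ and state dimension $d+1$, with $\mathcal O_d(\omega_f^{-1}(\varepsilon)^{-d/2})$ tunable weights, approximates $f$ in $L^p([0,1]^d)$ to error $\varepsilon$.*

For larger $\varepsilon$, a constant function suffices.

**Corollary 3.** *If $d\ge3$, the error bound of Theorem 1 is also attained in $\mathcal{RN}(d+1,1,11L+d)$.*

**Scope.** As in the original theorem, $p$ is finite, and neither the magnitude nor the precision of the weights is restricted.

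## 4. Conclusion

A residual block adds a vector to the state, and two neurons let it do so conditionally. Three loops of conditional additions, with two registers cleared along the way, give the optimal approximation rate. Working with this operation directly shortens the proof and reduces the width, the depth and the error constant.

## A. Proof of Theorem 1

We state three propositions, derive the theorem from them, and then prove each in turn.

**Proposition 4 (Path).** *Let $M\ge2$ be an integer and $h=2/M$. For $x\in[0,1]^d$, put*
$$n(x)=\sum_{i=1}^d\lfloor x_i/h\rfloor\,M^{i-1}.$$
*Then $0\le n(x)<M^d$, and there are points $\gamma_0,\gamma_1,\dots\in[0,1]^d$ such that, for all $x\in[0,1]^d$ and $n\ge1$,*
$$\|x-\gamma_{n(x)}\|_2\le\sqrt d\,h,\qquad\|\gamma_n-\gamma_{n-1}\|_2\le\tfrac43h.$$

**Proposition 5 (Walk).** *Let $L\in\mathbb N^+$ and $\eta>0$, and let $Y_0,Y_1,\dots$ be reals with $|Y_n-Y_{n-1}|=\eta$ for all $n\ge1$. There is a list of $3L-2$ tests on registers $(r,u,y)$, each reading at most one register, with the following property. For every integer $0\le n<L^2$, it turns $(n,0,0)$ into a state with $y-\eta r=Y_n$.*

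**Proposition 6 (Limit).** *Let $G:[0,1]^d\to\mathbb R$ be computed by a program with $Q$ registers and at most $D$ instructions. There are $R_m\in\mathcal{RN}(Q,2,D)$ with $R_m\to G$ in $L^p([0,1]^d)$ for every $p\in[1,\infty)$.*

*Proof of Theorem 1.* Put $\delta=L^{-2/d}$, $w=\omega_f(\delta)$ and $M=\lfloor L^{2/d}\rfloor$. If $w=0$, then $f$ is constant by (1). If $M=1$, then $\delta>1/2$, so $f$ is within $\lceil\sqrt d\,\rceil w$ of its value at the center of the cube. A constant network settles both cases. Assume now $w>0$ and $M\ge2$. Then $1/\delta<M+1\le3M/2$, so $h=2/M<3\delta$.

**Step 1: Replace $f$ by a walk.** Let $\eta=4w$. Proposition 4 and (1) give
$$|f(x)-f(\gamma_{n(x)})|\le\lceil3\sqrt d\,\rceil w,\qquad|f(\gamma_n)-f(\gamma_{n-1})|\le\eta.\tag{2}$$
Set $Y_0=f(\gamma_0)$. For $n\ge1$, let $Y_n=Y_{n-1}+\eta$ if $f(\gamma_n)\ge Y_{n-1}$, and $Y_n=Y_{n-1}-\eta$ otherwise. By induction, $|Y_n-f(\gamma_n)|\le\eta$. Indeed, $Y_{n-1}$ is within $2\eta$ of $f(\gamma_n)$, and we step by $\eta$ in that direction. Hence $G(x)=Y_{n(x)}$ satisfies
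$$\sup_x|f(x)-G(x)|\le(\lceil3\sqrt d\,\rceil+4)\,w<(3\sqrt d+5)\,w.\tag{3}$$

**Step 2: Compute $G$ by a program.** Start from the $d+1$ registers $(x_1,\dots,x_d,r)$ with $r=0$, and run
$$\text{for }i=1,\dots,d\text{ and }k=1,\dots,\lfloor M/2\rfloor:\qquad\text{if }x_i\ge kh,\text{ add }M^{i-1}\text{ to }r.\tag{4}$$
Now $r=n(x)<M^d\le L^2$. Reset the first two registers and call them $u$ and $y$. Run the tests of Proposition 5, and output $y-\eta r=G(x)$.

Since $2/d\le1$, Bernoulli's inequality gives $M\le L^{2/d}\le1+\frac2d(L-1)$. So (4) has at most $L-1+d/2$ tests, and the whole program has at most $4L+d$ instructions.

**Step 3: Pass to a ResNet.** The cube has measure $1$ and the last inequality in (3) is strict. Thus the network $R_m$ of Proposition 6 has the required error for large $m$.

Each instruction reads at most one register and changes at most three, so its block in (7) below has at most $10$ nonzero parameters. The input and output maps contribute $d+2$ more. □

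### A.1. Proof of Proposition 4

The triangle wave $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$ is $1$-Lipschitz and $2$-periodic, takes values in $[0,1]$, and is the identity on $[0,1]$. Define
$$\gamma_n=\big(\tau(hn),\ \tau(hn/M),\ \dots,\ \tau(hn/M^{d-1})\big).$$
Then $\|\gamma_n-\gamma_{n-1}\|_2^2\le h^2\sum_{i\ge0}4^{-i}=\frac43h^2$, which gives the step bound.

The integers $\beta_i=\lfloor x_i/h\rfloor$ lie in $[0,M/2]$. They are therefore the base-$M$ digits of $n(x)$, and $n(x)<M^d$. It follows that $n(x)/M^{i-1}$ is congruent modulo $M$ to some $t_i\in[\beta_i,\beta_i+1)$. As $hM=2$, the $i$-th coordinate of $\gamma_{n(x)}$ is $\tau(ht_i)$. The number $x_i/h$ lies in the same interval as $t_i$, so
$$|x_i-\tau(ht_i)|=|\tau(x_i)-\tau(ht_i)|\le|x_i-ht_i|\le h.$$
Summing the squares over $i$ finishes the proof. □

### A.2. Proof of Proposition 5

Write $Y_j-Y_{j-1}=\eta(2\theta_j-1)$ with $\theta_j\in\{0,1\}$. For $0\le k<L$, put
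$$c_k=\sum_{j=1}^{L-1}\theta_{kL+j}\,2^{-j}\in[0,1),\qquad P_k=(-kL,\ c_k,\ Y_{kL}).$$
Let the input be $n=qL+\ell$ with integers $0\le q,\ell<L$.

**Select a word.** Add $P_0$ to $(r,u,y)$, and run
$$\text{for }k=1,\dots,L-1:\qquad\text{if }r\ge L,\text{ add }P_k-P_{k-1}.\tag{5}$$
Each success lowers $r$ by $L$, so exactly the first $q$ tests succeed. The additions telescope, and the state becomes $(n,0,0)+P_q=(\ell,c_q,Y_{qL})$.

**Read $\ell$ bits.** Run
$$\text{for }j=1,\dots,L-1:\qquad\begin{array}{l}\text{if }r\le j-1,\text{ add }(0,-1,0);\\[2pt]\text{then, if }u\ge2^{-j},\text{ add }(0,-2^{-j},2\eta).\end{array}\tag{6}$$
In a round $j\le\ell$, the first test fails. By induction, the round starts with $u=\sum_{i=j}^{L-1}\theta_{qL+i}2^{-i}$. The terms with $i>j$ sum to less than $2^{-j}$, so the second test succeeds exactly when $\theta_{qL+j}=1$, and it then removes that bit.

In round $\ell+1$, if there is one, the first test makes $u$ negative. It stays negative, so $y$ never changes again. At the end $r=\ell$ and
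$$y-\eta r=Y_{qL}+\eta\sum_{j=1}^{\ell}(2\theta_{qL+j}-1)=Y_n.$$
The number of tests is $1+(L-1)+2(L-1)=3L-2$. □

### A.3. Proof of Proposition 6

The ramp $\rho_m(t)=\sigma(mt+1)-\sigma(mt)$ takes values in $[0,1]$. It equals $1$ for $t\ge0$ and $0$ for $t\le-1/m$. Define $R_m$ by replacing tests and resets, respectively, by the width-two blocks
$$z\mapsto z+v\,\rho_m(a(z)),\qquad z_i\mapsto z_i-\sigma(z_i)+\sigma(-z_i)=0.\tag{7}$$

Fix $x$. The run of the program on $x$ tests finitely many values $a(z)$. For large $m$, all the negative ones are at most $-1/m$. The network then passes through the same states as the program, so $R_m(x)=G(x)$.

A test block increases $\|z\|_2$ by at most $\|v\|_2$, and a reset does not increase it. Hence $R_m(x)$ is bounded uniformly in $m$ and $x\in[0,1]^d$. Dominated convergence gives $R_m\to G$ in $L^p$. □

## B. Proof of Corollaries 2 and 3

### B.1. Proof of Corollary 2

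For a general modulus, $\omega_f^{-1}(\varepsilon/C)$ need not be comparable to $\omega_f^{-1}(\varepsilon)$. We therefore apply Theorem 1 to the Lipschitz envelope of McShane (1934).

Let $t=\omega_f^{-1}(\varepsilon)\in(0,\sqrt d\,]$ and $\mu=\varepsilon/t$. Cutting the segment from $x$ to $x'$ into $\lfloor\|x-x'\|_2/t\rfloor+1$ equal parts, each shorter than $t$, gives $|f(x)-f(x')|\le\varepsilon+\mu\|x-x'\|_2$. Thus the $\mu$-Lipschitz function
$$g(x)=\frac\varepsilon2+\min_{x'\in[0,1]^d}\big(f(x')+\mu\|x-x'\|_2\big)$$
satisfies $|f-g|\le\varepsilon/2$. Apply Theorem 1 to $g$ with $L=\lceil(14\sqrt d/t)^{d/2}\rceil$. The resulting error is at most $7\sqrt d\,\mu L^{-2/d}\le\varepsilon/2$, and the network has $\mathcal O_d(t^{-d/2})$ tunable weights. □

### B.2. Proof of Corollary 3

We rewrite the network $R_m$ of Theorem 1 without changing its values on the cube. A block from (4) reads $x_i$ and changes only $r$, so its two neurons can occupy two consecutive blocks.

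Replace the two resets by the three one-neuron blocks $x_i\leftarrow x_i-\sigma(x_i)$, $i=1,2,3$. These clear the registers because $x_i\ge0$. Use the third as a scratch register $s$.

Each remaining block $z\mapsto z+v\rho_m(a(z))$, where $z=(r,u,y)$, is the composition of three one-neuron blocks:
$$s\leftarrow s+\sigma(ma(z)+1),\qquad s\leftarrow s-\sigma(ma(z)),\qquad(z,s)\leftarrow(z,s)+(v,-1)\,\sigma(s).$$
Indeed, the first two set $s=\rho_m(a(z))\ge0$, and the third performs the addition and restores $s=0$. The depth is at most $(2L-2+d)+3+3(3L-2)\le11L+d$. □
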